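# Non-Computable Capacity of Wideband Gaussian Channels with Two Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity of an additive colored Gaussian noise (ACGN) channel can be a non-computable number. The known examples have a spectral zero and are defined by an infinite series that lists a non-recursive set. This paper studies channels of unlimited bandwidth with noise spectrum $1+f^2(\sin^2\pi f+\sin^2\pi\alpha f)$, $0<\alpha<1$, which has a white floor and two delays of ratio $\alpha$. At power $P$, the capacity is shown to be less than $P$ exactly when $\alpha$ is a Brjuno number. For computable $\alpha$ and $P$, it is then Turing equivalent to the Brjuno sum of $\alpha$. There are polynomial-time computable ratios for which, at every computable power, neither the capacity nor the optimal input spectrum is computable. The second delay is necessary: among spectra with a positive floor that are rational in the frequency and the delay terms, with computable data, one delay always gives a computable capacity. A band-limited closed-form family with non-computable capacities, necessarily with a spectral zero, is also given.

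## I. Introduction

Codes and communication systems are judged by their distance from capacity, so a capacity formula is useful only if it can be evaluated to a prescribed accuracy. For discrete memoryless channels this is done by the algorithm of Arimoto and Blahut [1], [2]. For the additive colored Gaussian noise (ACGN) channel, the standard method is water filling over the noise power spectral density (p.s.d.) [3], [4].

Turing machines make it possible to ask whether such an evaluation can be carried out at all. Negative answers are known for finite-state channels [5], [6] and compound channels [7]. Recently, Wydaeghe [8] obtained non-computable capacities for Gaussian networks with rational gains and many relays or users.

Boche, Grigorescu, Schaefer, and Poor [9] asked how simple a channel with non-computable capacity can be, and showed that a single band-limited ACGN link suffices. Their noise p.s.d. vanishes at the center of the band, and its shape near this point is specified by a series with one term for each element of a recursively enumerable non-recursive set. The zero cannot be removed. On a finite band, a strictly positive computable p.s.d. has a computable capacity, although the computation can be $\#\mathrm P_1$-complete [10]. Related results hold for the linear prediction error [11].

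On an infinite band, one could keep a noise floor and encode the set in the widths of infinitely many notches. Such a spectrum would again be designed piece by piece, whereas noise models usually consist of a few white sources, filters, and echoes. This leads to the question studied here: *Can a fixed finite noise model with a white floor have a non-computable capacity?*

We show that it can, if the bandwidth is unlimited. The example is
$$
N_\alpha(f)=1+f^2\big(\sin^2\pi f+\sin^2\pi\alpha f\big),\qquad 0<\alpha<1, \tag{1}
$$
whose only parameter is the ratio $\alpha$ of two delays. Water filling places power at the frequencies where both sines are small. We prove that the total contribution of these frequencies is governed by the Brjuno sum of $\alpha$, a series known from small-divisor problems in dynamics [12]. This determines exactly which computable members of (1) have a computable capacity. At each computable power, every lower semicomputable number in a nontrivial interval is the capacity for some polynomial-time computable $\alpha$. The capacity-achieving p.s.d. can be non-computable as well, which is impossible on a finite band. Conversely, in the class of delay spectra defined in Section II, one delay always yields a computable capacity.

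That a Brjuno function can be non-computable at a computable argument was discovered by Braverman and Yampolsky in their work on Julia sets [13], and was generalized by Shevchenko and Yampolsky [14]. Our construction of $\alpha$ adapts their method of inserting large partial quotients far out in a continued fraction. The new parts are the link between water filling and the Brjuno sum, with an effective error term, and the theorem for one delay. Sensitivity of a Gaussian capacity to commensurability has been observed for sampled cyclostationary noise [15]. A similar division between one and two frequencies appears in the continuous Skolem problem [16].

Section II describes the channels and poses three questions. Section III collects the tools from computability and continued fractions. Section IV contains the results and their proofs, and Section V discusses what remains open.

## II. Wideband Gaussian Channels

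Consider the channel $y(t)=x(t)+z(t)$, where $z$ is stationary Gaussian noise with one-sided p.s.d. $N$. We call $G=1/N$ the *gain*. For a power $P>0$ and a bandwidth $0<B\le\infty$, let
$$
C_B(N,P)=\sup\Big\{\int_0^B\ln\big(1+S(f)G(f)\big)\,df:\ S\ge0,\ \int_0^BS(f)\,df\le P\Big\}. \tag{2}
$$

**Theorem 1 ([3]).** *Let $B<\infty$, and let $N$ be continuous and almost everywhere positive on $[0,B]$. The band-limited ACGN channel has capacity $C_B(N,P)$. The supremum in (2) is attained by $S^*=(\nu-N)_+$, where the water level $\nu$ solves*
$$
\int_0^B(\nu-N(f))_+\,df=P. \tag{3}
$$
*Hence*
$$
C_B(N,P)=\int_0^B\ln\max\{\nu,N(f)\}\,df-\int_0^B\ln N(f)\,df. \tag{4}
$$

The *wideband capacity* is $C(N,P)=C_\infty(N,P)$. By monotone convergence, it is the limit of $C_B(N,P)$ as $B\to\infty$. For white noise $N\equiv1$, it equals $P$.

We will use the dual form of water filling. For $\lambda>0$ and $y\ge0$, put
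$$
\psi_\lambda(y)=\max_{s\ge0}\,[\ln(1+sy)-\lambda s]=
\begin{cases}\ln(y/\lambda)-1+\lambda/y,&y>\lambda,\\0,&y\le\lambda.\end{cases} \tag{5}
$$
This function is nonincreasing in $\lambda$, and $\psi_\lambda'(y)=(y-\lambda)_+/y^2\le1/(4\lambda)$. For $0\le y\le\Lambda$, integration gives
$$
\frac{(y-\lambda)_+^2}{2\Lambda^2}\le\psi_\lambda(y)\le\frac{(y-\lambda)_+^2}{2\lambda^2}. \tag{6}
$$

**Lemma 1.** *Let $0<B\le\infty$, and let $0\le G\le\Lambda$ be continuous and not identically zero on $[0,B)$. Then*
$$
C_B(N,P)=\min_{\lambda>0}\Big[\lambda P+\int_0^B\psi_\lambda(G(f))\,df\Big], \tag{7}
$$
*and every minimizer satisfies $\lambda\le C_B(N,P)/P\le\Lambda$. If $\nu$ solves (3), then $1/\nu$ is a minimizer and $(\nu-N)_+$ is the optimal p.s.d., unique up to null sets.*

*Proof.* By (5), every admissible $S$ satisfies
$$
\int_0^B\ln(1+SG)\le\lambda P+\int_0^B\psi_\lambda(G).
$$
Equality holds exactly when $S=(1/\lambda-N)_+$ almost everywhere and $S$ has power $P$. This proves "$\le$" in (7) and the last assertion.

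The function $P\mapsto C_B(N,P)$ is concave, nondecreasing, unbounded, and at most $\Lambda P$. It therefore has a supergradient $\lambda>0$ at $P$. For this $\lambda$,
$$
C_B(N,P)-\lambda P=\sup_{0\le S\in L^1}\int_0^B[\ln(1+SG)-\lambda S]=\int_0^B\psi_\lambda(G).
$$
The last equality follows by restricting the pointwise maximizer to bounded intervals. The bound on the minimizers follows from $\psi_\lambda\ge0$. ∎

**Definition 1.** A p.s.d. $N\colon[0,\infty)\to(0,\infty]$ is a *spectrum with $d$ delays* if its gain is bounded, not identically zero, and of the form $G=U/V$. Here $U$ and $V$ are polynomials with computable real coefficients in
$$
f,\qquad\cos2\pi\tau_jf,\qquad\sin2\pi\tau_jf\qquad(1\le j\le d),
$$
the delays $\tau_j>0$ are computable, and $V$ does not vanish for $f\ge0$.

A bounded gain means a positive noise floor. Expressions of this form arise when finitely many white sources pass through rational filters and delay lines. A signal filter $H$ of the same kind is covered by replacing $N$ with $N/|H|^2$. Delays that are integer multiples of a common $\tau$ count as one delay.

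The spectrum (1) has two delays. It is the p.s.d. of
$$
z(t)=w_0(t)+\frac1{4\pi}\frac d{dt}\big[w_1(t)-w_1(t-1)+w_2(t)-w_2(t-\alpha)\big],
$$
where the $w_j$ are independent white noises of unit p.s.d. Thus $z$ is thermal noise plus two derivative-coupled interferers with one echo each. Its covariance vanishes at all lags greater than one.

We ask the following for a fixed spectrum with finitely many delays and a fixed computable power.

**Question 1:** *Is there always an algorithm that, on input $M$, approximates $C(N,P)$ to within $2^{-M}$?*

**Question 2:** *Can one at least compute the capacity-achieving p.s.d., or upper bounds converging to $C(N,P)$, or a bandwidth that suffices to come within $2^{-M}$ of $C(N,P)$?*

**Question 3:** *If the answer to Question 1 is negative, how many delays does a counterexample need?*

## III. Computability Framework

We use the standard notions of computable analysis [17], [18].

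**Definition 2.** A real number $\xi$ is *computable*, written $\xi\in\mathbb R_c$, if a Turing machine returns on input $M$ a rational number within $2^{-M}$ of $\xi$. It is *polynomial-time computable* if this takes a number of steps polynomial in $M$. Two real numbers are *Turing equivalent* if each can be computed from an oracle for approximations of the other.

**Definition 3.** A real number is *lower semicomputable* if it is the limit of a computable nondecreasing sequence of rational numbers.

If a lower semicomputable number is also the limit of a computable sequence of upper bounds, then it is computable. A function on a compact interval or rectangle with computable endpoints is *computable continuous* if it maps computable sequences to computable sequences and has a recursive modulus of continuity. Integrals, maxima, and minima of such functions are computable, uniformly in the data [17].

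**Lemma 2 (cf. [10]).** *Let $B,P>0$ be computable real numbers, and let $N\ge0$ be computable continuous on $[0,B]$. Then $\nu$ and $S^*$ are computable. If $N>0$, then $C_B(N,P)$ is computable. Both statements hold uniformly in the data.*

*Proof.* The left side of (3) is a computable function of $\nu$. It is unbounded, and strictly increasing wherever it is positive. We can therefore search for arbitrarily close rational numbers at which it is below and above $P$, respectively. The second claim follows from (4). ∎

In particular, $C(N_\alpha,P)$ is lower semicomputable for computable $\alpha$ and $P$.

We also need some facts about continued fractions [19]. An irrational $\alpha\in(0,1)$ has partial quotients $a_1,a_2,\dots$ and reduced convergents $p_n/q_n$, where $q_0=1$, $q_1=a_1$, and $q_{n+1}=a_{n+1}q_n+q_{n-1}$. These sequences are computable if $\alpha$ is. Let $\|\cdot\|$ denote the distance to the nearest integer, and put $\eta_n=|q_n\alpha-p_n|$. For $n\ge1$,
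$$
\frac1{2q_{n+1}}<\eta_n<\frac1{q_{n+1}},\qquad\|k\alpha\|\ge\eta_n\quad\text{for }0<k<q_{n+1}. \tag{8}
$$
Two numbers with the same first $n$ partial quotients differ by at most $q_n^{-2}$. Since $q_{j+2}\ge2q_j$,
$$
\sum_{j\ge n}q_j^{-1/2}\le7q_n^{-1/2}. \tag{9}
$$

**Definition 4.** The *Brjuno sum* of an irrational $\alpha\in(0,1)$ and its tails are
$$
\mathscr B(\alpha)=\sum_{j\ge0}\frac{\ln q_{j+1}}{q_j},\qquad\mathscr B_n(\alpha)=\sum_{j\ge n}\frac{\ln q_{j+1}}{q_j}. \tag{10}
$$
We call $\alpha$ a *Brjuno number* if it is irrational and $\mathscr B(\alpha)<\infty$.

## IV. Computability of the Wideband ACGN Channel Capacity

We begin with the family (1). Write $G_\alpha=1/N_\alpha$ and $W_n=q_n-\frac12$.

**Theorem 2.** *Let $\alpha\in(0,1)$ and $P>0$.*

1. *If $\alpha$ is a Brjuno number, then $C(N_\alpha,P)<P$, and (3) with $B=\infty$ has a unique solution $\nu$. Otherwise $C(N_\alpha,P)=P$.*
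2. *If $\alpha$ is a computable Brjuno number and $P$ is computable, then $C(N_\alpha,P)$, $\nu$, and $\mathscr B(\alpha)$ are Turing equivalent. In particular, either all three are computable or none is.*

The proof rests on two lemmas. The first evaluates integrals of functions of the gain.

**Lemma 3.** *Let $\psi\colon[0,1]\to[0,\infty)$ be $L$-Lipschitz and not identically zero, with $\psi(0)=0$. Put*
$$
\kappa=\kappa_\alpha(\psi)=\frac1{\pi\sqrt{1+\alpha^2}}\int_{-\infty}^\infty\psi\Big(\frac1{1+t^2}\Big)dt\in(0,L]. \tag{11}
$$
*Then $\int_0^\infty\psi(G_\alpha)$ is finite if and only if $\alpha$ is a Brjuno number. In that case, for every $n\ge2$,*
$$
\int_{W_n}^\infty\psi(G_\alpha(f))\,df=\frac\kappa2\,\mathscr B_n(\alpha)+O\big(Lq_n^{-1/2}\big), \tag{12}
$$
*with an absolute implied constant.*

*Proof.* All implied constants in this proof are absolute. For integers $k\ge1$, let
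$$
A_k=\int_{k-1/2}^{k+1/2}\psi(G_\alpha(f))\,df,\qquad d_k=\|k\alpha\|.
$$
We first show that
$$
A_k\le\frac{4\pi L}{k^2d_k}\quad\text{if }d_k>0, \tag{13}
$$
$$
A_k=\frac\kappa k+O\big(L(d_k+k^{-3/2})\big). \tag{14}
$$

Write $f=k+x$ with $|x|\le\frac12$, and choose $\delta\equiv k\alpha\pmod1$ with $|\delta|=d_k$. Then $G_\alpha(f)=g(|v|)$, where
$$
g(r)=\frac1{1+r^2},\qquad v=(k+x)\big(\sin\pi x,\ \sin\pi(\alpha x+\delta)\big)\in\mathbb R^2.
$$
We have $k+x\ge k/2$, $|\sin\pi t|\ge2\|t\|$, and $d_k\le|x|+\|\alpha x+\delta\|$. Hence
$$
|v|^2\ge k^2\big(x^2+\|\alpha x+\delta\|^2\big)\ge\frac{k^2}4(x^2+d_k^2).
$$
Integrating $\psi(G_\alpha)\le L/|v|^2$ gives (13).

For (14), compare $v$ with $v_0=\pi k(x,\alpha x)$. Taylor's formula gives $|v-v_0|=O(k(d_k+x^2))$. Both vectors have length at least $k|x|$, and $|g'(r)|\le2(1+r^2)^{-3/2}$. Therefore
$$
|\psi(g(|v|))-\psi(g(|v_0|))|=O\Big(\frac{Lk(d_k+x^2)}{(1+k^2x^2)^{3/2}}\Big).
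$$
The integral of the right side over $|x|\le\frac12$ is $O(L(d_k+k^{-2}\ln2k))$. The integral of $\psi(g(|v_0|))$ over $\mathbb R$ is $\kappa/k$, of which $|x|>\frac12$ contributes $O(Lk^{-2})$. This proves (14).

If $\alpha$ is rational, then $d_k=0$ at all multiples of its denominator, and (14) gives $\sum_kA_k=\infty$.

Now let $\alpha$ be irrational and $n\ge2$. Abbreviate $p=p_n$, $q=q_n\ge2$, $Q=q_{n+1}$, and $\eta=\eta_n$. Put $m_0=\lfloor\sqrt{Q/q}\rfloor$, so that $q\le m_0q<Q$. If $k=mq<Q$, then $m\eta<1/q\le\frac12$, and so $d_k=m\eta$. We split the range $q\le k<Q$ into four parts.

*(a) $k=mq$ with $m\le m_0$.* By (14) and $\eta m_0^2\le1/q$, these terms sum to
$$
\frac\kappa q\sum_{m\le m_0}\frac1m+O\big(L(\eta m_0^2+q^{-3/2})\big)=\frac\kappa2\,\frac{\ln Q}q+O\Big(L\frac{\ln2q}q\Big).
$$

*(b) $k=mq$ with $m>m_0$.* By (13) and (8), these terms sum to at most
$$
\frac{4\pi L}{q^2\eta}\sum_{m>m_0}m^{-3}=O\Big(\frac{LQ}{q^2(m_0+1)^2}\Big)=O(L/q).
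$$

*(c) $q\nmid k$ and $k\le Q/2$.* Here $|k\alpha-kp/q|<1/(2q)$, so $d_k\ge\frac12\|kp/q\|$. For $jq<k<(j+1)q$, the numbers $kp$ run through the nonzero residues modulo $q$, and the sum of $1/\|kp/q\|$ is $O(q\ln2q)$. By (13), the total is
$$
O\Big(L\sum_{j\ge1}\frac{q\ln2q}{(jq)^2}\Big)=O\Big(L\frac{\ln2q}q\Big).
$$

*(d) $q\nmid k$ and $k>Q/2$.* By (8), the points $k\alpha$ with $0\le k<Q$ are $\eta$-separated modulo one. Thus
$$
\sum_{0<k<Q}\frac1{d_k}\le2\sum_{j=1}^Q\frac1{j\eta}=O(Q\ln2Q).
$$
By (13), the total is $O(LQ^{-1}\ln2Q)$.

Adding the four parts yields
$$
\int_{W_n}^{W_{n+1}}\psi(G_\alpha(f))\,df=\frac\kappa2\,\frac{\ln q_{n+1}}{q_n}+O\big(Lq_n^{-1/2}\big). \tag{15}
$$
Both assertions follow by summing (15) and using (9). ∎

The second lemma compares the tail of the Brjuno sum with the rate lost by limiting the band. For irrational $\alpha$, put
$$
\Delta_n(\alpha)=C(N_\alpha,P)-C_{W_n}(N_\alpha,P).
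$$

**Lemma 4.** *Let $0<c<P$. There are rational numbers $0<b\le K$, depending only on $c$ and $P$, such that for all irrational $\alpha\in(0,1)$ and all $n\ge2$,*
$$
\Delta_n(\alpha)\le K\big(\mathscr B_n(\alpha)+q_n^{-1/2}\big), \tag{16}
$$
$$
\Delta_n(\alpha)\ge b\,\mathscr B_n(\alpha)-Kq_n^{-1/2}\qquad\text{if }C(N_\alpha,P)\le c. \tag{17}
$$

*Proof.* Let $\nu_n$ be the water level for the band $[0,W_n]$. Since $W_n>1$ and $N_\alpha\le3$ on $[0,1]$, we have $\nu_n\le P+3$. Inserting $\lambda=1/\nu_n$ into (7) for the full band gives
$$
\Delta_n(\alpha)\le\int_{W_n}^\infty\psi_{1/\nu_n}(G_\alpha)\le\frac{P+3}4\int_{W_n}^\infty G_\alpha.
$$
For a Brjuno number, (16) now follows from (12) with $\psi(y)=y$. Otherwise (16) is trivial.

Suppose that $C(N_\alpha,P)\le c$, and let $\lambda$ minimize (7) for the full band. Then $\lambda\le\mu:=c/P<1$. Inserting this $\lambda$ into (7) for the band $[0,W_n]$ gives
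$$
\Delta_n(\alpha)\ge\int_{W_n}^\infty\psi_\lambda(G_\alpha)\ge\int_{W_n}^\infty\psi_\mu(G_\alpha).
$$
The last integral is thus finite, so $\alpha$ is a Brjuno number. By (11), $\kappa_\alpha(\psi_\mu)$ has a positive lower bound independent of $\alpha$. Hence (12) gives (17), after enlarging $K$. ∎

*Proof of Theorem 2.* If $\alpha$ is not a Brjuno number, the integral in (7) is infinite for $\lambda<1$ and zero for $\lambda\ge1$. Thus $C(N_\alpha,P)=P$.

If $\alpha$ is a Brjuno number, then $G_\alpha$ is integrable, so $\{G_\alpha>\frac12\}$ has finite measure. Taking $\lambda=1-\varepsilon$ in (7) and using (6), we obtain
$$
C(N_\alpha,P)\le(1-\varepsilon)P+2\varepsilon^2\,\big|\{G_\alpha>\tfrac12\}\big|<P
$$
for small $\varepsilon>0$. For $u>1$, apply (12) to the $u^2$-Lipschitz function $\psi(y)=(u-1/y)_+$. The power $\Pi(u)=\int_0^\infty(u-N_\alpha)_+$ needed to reach level $u$ then satisfies
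$$
\Pi(u)=\int_0^{W_n}(u-N_\alpha)_+\,df+\frac{2(u-1)^{3/2}}{3\pi\sqrt{1+\alpha^2}}\,\mathscr B_n(\alpha)+O\big(u^2q_n^{-1/2}\big). \tag{18}
$$
In particular, $\Pi$ is finite. It is continuous, strictly increasing, and unbounded on $[1,\infty)$, with $\Pi(1)=0$. So $\Pi(\nu)=P$ has a unique solution, and $\nu>1$. This proves part 1.

For part 2, apply Lemma 4 with $c=C(N_\alpha,P)$. The numbers $C_{W_n}(N_\alpha,P)$ and the partial sums of $\mathscr B(\alpha)$ form computable sequences. Given $\mathscr B(\alpha)$, we can compute its tails and search for an $n$ at which the right side of (16) is as small as desired. This computes the capacity. Given the capacity, we can compute $\Delta_n(\alpha)$ and search for an $n$ at which $(\Delta_n(\alpha)+Kq_n^{-1/2})/b$ is as small as desired. By (17), this computes $\mathscr B(\alpha)$.

Given $\mathscr B(\alpha)$, equation (18) computes $\Pi$, and hence $\nu$. Given $\nu$, equation (18) with $u=\nu$ determines $\mathscr B_n(\alpha)$, and hence $\mathscr B(\alpha)$, to within a fixed multiple of $q_n^{-1/2}$. ∎

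*Remark 1.* For Brjuno $\alpha$, the wideband capacity is also the capacity with time-limited inputs in Gallager's model [4, Sec. 8.5]. His theorem applies when the noise has finite power and the squared signal response divided by the noise p.s.d. is bounded and integrable. After the receiver filter $(1+if)^{-2}$, our noise has finite power and this ratio is $G_\alpha$.

*Remark 2.* If $\alpha$ is a computable irrational number that is not a Liouville number, then $\ln q_{n+1}=O(\ln q_n)$. Hence $\mathscr B_n(\alpha)=O(q_n^{-1/2})$, and the capacity is computable at every computable power. This includes all algebraic irrational ratios.

We next determine which numbers occur as capacities.

**Theorem 3.** *Let $P>0$ be computable, let $\mathcal I\subset(0,1)$ be a nonempty open interval, and put $c_{\mathcal I}=\inf_{\alpha\in\mathcal I}C(N_\alpha,P)$. Then $c_{\mathcal I}<P$, and for $\xi\in(c_{\mathcal I},P)$ the following are equivalent:*

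1. *$\xi$ is lower semicomputable;*
2. *$\xi=C(N_\alpha,P)$ for a computable $\alpha\in\mathcal I$;*
3. *$\xi=C(N_\alpha,P)$ for a polynomial-time computable $\alpha\in\mathcal I$.*

*Proof.* Call an irrational number *noble* if all but finitely many of its partial quotients are $1$. Noble numbers are dense and are Brjuno numbers, so $c_{\mathcal I}<P$. Clearly 3 implies 2, and 2 implies 1 by Lemma 2.

Assume 1. Write $C(\alpha)$ and $C_B(\alpha)$ for the capacities of $N_\alpha$ at power $P$, and take $b,K$ from Lemma 4 with $c=\xi$. We use two estimates repeatedly. First, $|\partial G_\alpha(f)/\partial\alpha|\le\pi f^3$, so (2) gives
$$
|C_B(\alpha)-C_B(\beta)|\le\pi PB^3|\alpha-\beta|\qquad(B<\infty). \tag{19}
$$
Second,
$$
a_{j+1}=1\quad\Longrightarrow\quad\frac{\ln q_{j+1}}{q_j}\le\frac{\ln4q_j}{q_j}\le2q_j^{-1/2}. \tag{20}
$$
If $\beta$ has $a_j=1$ for all $j>m$, where $m\ge2$, then (9), (16), and (20) give $\Delta_m(\beta)\le15Kq_m^{-1/2}$. So for noble $\beta$, the capacity $C(\beta)$ can be computed from the finite list of partial quotients that specifies $\beta$.

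*Step 1: Inserting one large partial quotient.* Let $\beta$ be noble and let $t>0$ be rational. Let $\beta[n,t]$ be obtained from $\beta$ by replacing $a_{n+1}$ with $2^{\lceil tq_n\rceil}$. We claim that one can compute $n^*(\beta,t)$ such that, for every $n\ge n^*(\beta,t)$,
$$
C(\beta[n,t])\le C(\beta)+2Kt, \tag{21}
$$
and
$$
C(\alpha)\ge C(\beta)+bt/4 \tag{22}
$$
for every irrational $\alpha$ that has the same first $n+1$ partial quotients as $\beta[n,t]$ and satisfies $C(\alpha)\le\xi$.

Put $\varepsilon=bt/8$. Compute $m\ge2$ such that $a_j=1$ for $j>m$ and $16Kq_m^{-1/2}\le\varepsilon$. Then compute $n^*\ge m$ such that $\pi Pq_m^3/q_{n^*}^2\le\varepsilon$. Let $n\ge n^*$. By (19), changing the partial quotients of $\beta$ after position $n$ changes $C_{W_m}$ by at most $\varepsilon$.

The inserted quotient gives $2^{tq_n}\le q_{n+1}\le4q_n2^{tq_n}$. So the $n$th term of the new Brjuno sum lies between $t/2$ and $t+2q_n^{-1/2}$. By (9) and (20), $\mathscr B_m(\beta[n,t])\le t+14q_m^{-1/2}$. Hence (16) yields
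$$
C(\beta[n,t])\le C(\beta)+\varepsilon+Kt+15Kq_m^{-1/2}\le C(\beta)+2Kt.
$$
For $\alpha$ as in (22), we have $\mathscr B_m(\alpha)\ge t/2$, and (17) yields
$$
C(\alpha)\ge C_{W_m}(\beta)-\varepsilon+\frac{bt}2-Kq_m^{-1/2}\ge C(\beta)+\frac{bt}2-2\varepsilon.
$$
This proves the claim.

*Step 2: A starting point.* Choose $\theta\in\mathcal I$ with $C(\theta)<\xi$. By Theorem 2, $\theta$ is a Brjuno number. Let $\beta_0$ have the first $n$ partial quotients of $\theta$, followed by ones. For $2\le m\le n$, estimates (16), (19), and (20) give
$$
C(\beta_0)\le C(\theta)+\pi P\frac{q_m^3}{q_n^2}+K\big(\mathscr B_m(\theta)+15q_m^{-1/2}\big).
$$
Take first $m$ and then $n$ so large that $C(\beta_0)<\xi$ and every number with these first $n$ partial quotients lies in $\mathcal I$. Put $n_{-1}=n$. Fix a computable nondecreasing sequence of rational numbers $\xi_s\to\xi$ with $\xi_0>C(\beta_0)$. The finitely many choices made so far are built into the algorithm.

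*Step 3: The construction.* At stage $s\ge0$, we have a noble $\beta_s$ with $\gamma_s=\xi_s-C(\beta_s)>0$. Compute a rational $t_s$ with
$$
\frac{\gamma_s}{4K}<t_s<\frac{\gamma_s}{2K},
$$
and compute $n^*(\beta_s,t_s)$. Let $T_s$ be the total number of machine steps used up to this moment, and set
$$
n_s=1+\max\{n^*(\beta_s,t_s),\,n_{s-1},\,T_s\},\qquad\beta_{s+1}=\beta_s[n_s,t_s].
$$
By (21), $C(\beta_{s+1})<\xi_s\le\xi_{s+1}$, so the construction continues. By (22),
$$
C(\beta_{s+1})\ge C(\beta_s)+\frac{b\gamma_s}{16K}.
$$
Hence $\sum_s\gamma_s<\infty$ and $C(\beta_s)\to\xi$.

The partial quotients stabilize and define an irrational $\alpha\in\mathcal I$, which agrees with $\beta_{s+1}$ up to position $n_s+1$. For every finite $B$, (19) gives $C_B(\alpha)=\lim_sC_B(\beta_s)\le\xi$. Thus $C(\alpha)\le\xi$. Now (22) applies to $\alpha$ and gives $C(\alpha)\ge C(\beta_s)$ for every $s$. Therefore $C(\alpha)=\xi$.

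*Step 4: The running time.* On input $M$, run the construction for $2M$ steps. Since $n_s>T_s$, this determines $n_s$ and $t_s$ for every stage with $n_s\le2M$, and these $t_s$ have $O(M)$ bits. Now generate the convergents of $\alpha$, stopping at the first $j$ with $q_j\ge2^M$ or $a_{j+1}\ge2^M$. For an inserted quotient, test the second condition on its exponent before writing the quotient down. Since $q_{2M}\ge2^M$, we stop with $j\le2M$, and all integers involved have $O(M)$ bits. By (8), $|\alpha-p_j/q_j|<2^{-M}$. So $\alpha$ is polynomial-time computable. ∎

Questions 1 and 2 can now be answered in the negative.

**Corollary 1.** *Every nonempty open subinterval of $(0,1)$ contains a polynomial-time computable $\alpha$ such that, for every computable $P>0$:*

1. *$C(N_\alpha,P)$ is Turing equivalent to the halting problem;*
2. *the capacity-achieving p.s.d. $(\nu-N_\alpha)_+$ is not computable;*
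3. *no computable sequence of upper bounds converges to $C(N_\alpha,P)$;*
4. *no recursive function $B(M)$ satisfies $C(N_\alpha,P)-C_{B(M)}(N_\alpha,P)\le2^{-M}$ for all $M$.*

*Proof.* Let $\mathcal H\subset\mathbb N$ be the halting set. Apply Theorem 3 at power $1$ to
$$
\xi=r+r'\sum_{j\in\mathcal H}4^{-j},
$$
with positive rational $r,r'$ chosen so that $\xi\in(c_{\mathcal I},1)$. This number is lower semicomputable and Turing equivalent to $\mathcal H$. By Theorem 2, the resulting $\alpha$ is a Brjuno number and $\mathscr B(\alpha)$ is Turing equivalent to $\mathcal H$. The same then holds for the capacity and the water level at every computable power.

This proves 1. It also proves 2, because the optimal p.s.d. has the value $\nu-1$ at $f=0$. If 3 or 4 failed, Lemma 2 would allow us to compute the capacity. ∎

The next theorem shows that the answer to Question 3 is exactly two.

**Theorem 4.** *If $N$ is a spectrum with one delay in the sense of Definition 1, and $P>0$ is computable, then $C(N,P)\in\mathbb R_c$.*

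*Proof.* Call a set or function *definable* if it is first-order definable, with real parameters, in the ordered real field with the restrictions of $\sin2\pi x$ and $\cos2\pi x$ to $[0,1]$. Suprema, infima, and limits of definable functions are definable. We use two facts, which hold more generally for globally subanalytic sets [20], [21].

- **(F1)** In a definable family of subsets of $\mathbb R$, the number of connected components is uniformly bounded.
- **(F2)** A definable function $h\colon[1,\infty)\to\mathbb R$ is either eventually zero or asymptotic to $ck^r$ as $k\to\infty$, with $c\ne0$ and $r\in\mathbb Q$.

Since $C(N,P)=\tau^{-1}C(N(\cdot/\tau),\tau P)$, we may assume that the delay is $1$. Let $\Lambda\ge1$ be an integer upper bound for $G$, and put $J(\lambda)=\int_0^\infty\psi_\lambda(G)$. Implied constants may now depend on $N$ and $\lambda$.

For real $k\ge1$ and $x\in[0,1]$, evaluate the quotient $U/V$ at $(k+x,\cos2\pi x,\sin2\pi x)$. Set the result to zero where $V$ vanishes, and clip it to $[0,\Lambda]$. This gives a definable function $\Gamma(k,x)$ that equals $G(k+x)$ for integer $k$. For $0<s\le1$, let
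$$
\ell(k,s)=\sup_{0\le x\le1-s}\ \inf_{x\le y\le x+s}\Gamma(k,y).
$$
This function is definable and nonincreasing in $s$. It is computable uniformly for integer $k$ and rational $s$. By (F1), there is $D\ge1$ such that every superlevel set of $\Gamma(k,\cdot)$ has at most $D$ components. For integer $k$, continuity of $G$ gives:

- **(A)** $G\ge\ell(k,s)$ on some subinterval of $[k,k+1]$ of length $s$.
- **(B)** The set $\{f\in[k,k+1]:G(f)>\ell(k,s)\}$ has measure at most $Ds$, since none of its components is longer than $s$.

*Step 1: A computable critical level.* By (F2), the limit
$$
\rho(u)=\lim_{k\to\infty}\ell\Big(k,\frac1{uk}\Big),\qquad u\ge1,
$$
exists. The function $\rho$ is bounded, nondecreasing, and definable. Let $\bar\lambda=\lim_{u\to\infty}\rho(u)$.

Let $k_0(u)$ be the infimum of those $k'\ge1$ for which $|\ell(k,1/(uk))-\rho(u)|\le1/u$ holds for all $k\ge k'$. This function is also definable. By (F2), there is an integer $E\ge1$ with $k_0(u)<u^E$ and $\bar\lambda-\rho(u)\le u^{-1/E}$ for all large $u$. For all large integers $u$, it follows that
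$$
\big|\ell(u^E,u^{-E-1})-\bar\lambda\big|\le u^{-1}+u^{-1/E}.
$$
Thus $\bar\lambda\in\mathbb R_c$.

*Step 2: $J(\lambda)$ is infinite for $0<\lambda<\bar\lambda$ and finite for $\lambda>\bar\lambda$.* In the first case, choose $u$ and $\lambda'$ with $\lambda<\lambda'<\rho(u)$. By (A), each sufficiently late interval $[k,k+1]$ contributes at least $\psi_\lambda(\lambda')/(uk)$, so $J(\lambda)=\infty$.

In the second case, let
$$
\sigma(k)=\sup\big(\{0\}\cup\{s\in(0,1]:\ell(k,s)\ge\lambda\}\big).
$$
For each $u$, we have $\sigma(k)\le1/(uk)$ for large $k$. Hence $k\sigma(k)\to0$, and (F2) gives $\sigma(k)=O(k^{-1-\delta})$ for some $\delta>0$. Applying (B) with $s\downarrow\sigma(k)$ and summing over large $k$ shows that $\{G>\lambda\}$ has finite measure. So $J(\lambda)<\infty$.

*Step 3: Convergence has a polynomial rate.* Suppose that $J(\lambda)<\infty$, and consider the definable function
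$$
h(k)=\sup_{0<s\le1}s\,(\ell(k,s)-\lambda)_+^2.
$$
For integer $k$, (A) and (6) give $h(k)\le2\Lambda^2\int_k^{k+1}\psi_\lambda(G)$. Thus $\sum_kh(k)<\infty$, and (F2) gives $h(k)=O(k^{-1-\delta})$ for some $\delta>0$.

By (B), the decreasing rearrangement of $G$ on $[k,k+1]$ is at most $\ell(k,t/D)$ at $t\in(0,1]$. Therefore
$$
\int_k^{k+1}(G-\lambda)_+^2\le\int_0^1\min\Big\{\Lambda^2,\frac{Dh(k)}t\Big\}dt\le\frac{\Lambda^2}{k^2}+2Dh(k)\ln k.
$$
Together with (6), this shows that for some $\delta'>0$,
$$
\int_k^\infty\psi_\lambda(G)=O(k^{-\delta'}). \tag{23}
$$

*Step 4: Computing the capacity.* Let $\lambda^*\in(0,\Lambda]$ minimize (7) for $B=\infty$. Then $J(\lambda^*)<\infty$, so $\lambda^*\ge\bar\lambda$. If equality holds, put $\lambda_0=\bar\lambda$. Otherwise choose a rational $\lambda_0\in(\bar\lambda,\lambda^*)$. In both cases, $\lambda_0$ is positive and computable, and $J(\lambda_0)<\infty$.

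Since $\psi_\lambda\le\psi_{\lambda_0}$ for $\lambda\ge\lambda_0$, estimate (23) holds uniformly on $[\lambda_0,\Lambda]$. Hence $\lambda P+J(\lambda)$ is computable continuous on this interval. Its minimum is $C(N,P)$, which is therefore computable. ∎

*Remark 3.* Theorem 4 concerns each fixed channel, as does Question 1. The proof uses finitely many constants that depend on $N$ and $P$. It does not give one algorithm for the whole class.

Finally, we return to the band-limited setting of [9]. There a spectral zero is unavoidable by Lemma 2, but the infinite series can be replaced by a closed formula.

**Theorem 5.** *Let $\alpha\in(0,1)$ and $B,P>0$ be computable real numbers. Put $\widetilde N_\alpha(0)=0$ and*
$$
\widetilde N_\alpha(f)=f^2\exp\Big(-\frac1{f^2+\sin^2(\pi/f)+\sin^2(\pi\alpha/f)}\Big),\qquad0<f\le B. \tag{24}
$$
*Then $\widetilde N_\alpha$ is computable continuous, and $C_B(\widetilde N_\alpha,P)$ is finite if and only if $\alpha$ is a Brjuno number. In that case,*
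$$
C_B(\widetilde N_\alpha,P)-\frac{\mathscr B(\alpha)}{2\sqrt{1+\alpha^2}}\in\mathbb R_c.
$$
*In particular, the capacity is finite and non-computable for the ratios in Corollary 1.*

*Proof.* Formula (24) is computable away from zero, and $0\le\widetilde N_\alpha(f)\le f^2$. So $\widetilde N_\alpha$ is computable continuous, and its water level $\nu>0$ is computable by Lemma 2. The exponent in (24) equals $-f^{-2}G_\alpha(1/f)$. Using (4) and substituting $t=1/f$, we get
$$
C_B(\widetilde N_\alpha,P)=\int_0^B\ln\max\{\nu,\widetilde N_\alpha(f)\}\,df-2B(\ln B-1)+\int_{1/B}^\infty G_\alpha(t)\,dt.
$$
The first two terms are computable. By Lemma 3, the third is finite exactly for Brjuno $\alpha$. For $\psi(y)=y$ we have $\kappa=(1+\alpha^2)^{-1/2}$, so (12) gives
$$
\int_{1/B}^\infty G_\alpha-\frac\kappa2\mathscr B(\alpha)=\int_{1/B}^{W_n}G_\alpha-\frac\kappa2\sum_{j<n}\frac{\ln q_{j+1}}{q_j}+O\big(q_n^{-1/2}\big).
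$$
The right side is a computable sequence plus an error that tends to zero effectively. Hence the left side is computable. ∎

## V. Discussion

A single time-invariant Gaussian link of unlimited bandwidth can have a non-computable capacity even though its noise has a white floor, finite memory, and the spectrum (1) with a polynomial-time computable parameter. For the families (1) and (24), Theorems 2 and 5 also carry out the task proposed in [9] of identifying the channels whose capacity is computable.

The example cannot be improved in four respects. A finite band together with a noise floor makes the capacity computable (Lemma 2). So does a single delay (Theorem 4). Within (1), the delay ratio must be a Liouville number (Theorem 2 and Remark 2). Finally, the capacities for computable data are always lower semicomputable, and every such number in $(c_{\mathcal I},P)$ occurs (Theorem 3).

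The effect depends on the exact value of $\alpha$ and on arbitrarily high frequencies. It does not prevent the evaluation of (1) on any given finite band. It rules out a stopping criterion for enlarging that band.

Two questions remain open. The first is whether a spectrum with finitely many delays can have a non-computable capacity when all its coefficients and delays are algebraic. The second is whether the three noise sources used here can be replaced by white noise alone, together with a stable signal filter made of finitely many rational elements and delay lines.

## References

[1] S. Arimoto, "An algorithm for computing the capacity of arbitrary discrete memoryless channels," *IEEE Trans. Inf. Theory*, vol. 18, no. 1, pp. 14–20, 1972.

[2] R. Blahut, "Computation of channel capacity and rate-distortion functions," *IEEE Trans. Inf. Theory*, vol. 18, no. 4, pp. 460–473, 1972.

[3] C. E. Shannon, "Communication in the presence of noise," *Proc. IRE*, vol. 37, no. 1, pp. 10–21, 1949.

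[4] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[5] D. Elkouss and D. Pérez-García, "Memory effects can make the transmission capability of a communication channel uncomputable," *Nature Commun.*, vol. 9, 2018; arXiv:1601.06101.

[6] H. Boche, R. F. Schaefer, and H. V. Poor, "Shannon meets Turing: Non-computability and non-approximability of the finite state channel capacity," *Commun. Inf. Syst.*, vol. 20, no. 2, pp. 81–116, 2020.

[7] H. Boche, R. F. Schaefer, and H. V. Poor, "Communication under channel uncertainty: An algorithmic perspective and effective construction," *IEEE Trans. Signal Process.*, vol. 68, pp. 6224–6239, 2020.

[8] R. Wydaeghe, "The uncomputability of Gaussian network capacity," arXiv:2612.51166.

[9] H. Boche, A. Grigorescu, R. F. Schaefer, and H. V. Poor, "Algorithmic computability of the capacity of Gaussian channels with colored noise," arXiv preprint, May 2023.

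[10] H. Boche, A. Grigorescu, R. F. Schaefer, and H. V. Poor, "Characterization of the complexity of computing the capacity of colored Gaussian noise channels," *IEEE Trans. Commun.*, 2024.

[11] H. Boche, V. Pohl, and H. V. Poor, "Recent progress in computability for prediction and Wiener filter theory," *Trans. A. Razmadze Math. Inst.*, vol. 176, no. 3, pp. 323–344, 2022.

[12] A. D. Brjuno, "Analytical form of differential equations," *Trans. Moscow Math. Soc.*, vol. 25, 1971.

[13] M. Braverman and M. Yampolsky, *Computability of Julia Sets*. Springer, 2009; see also arXiv:math/0610340.

[14] I. O. Shevchenko and M. Yampolsky, "Computability of Brjuno-like functions," arXiv:2501.04195, 2025.

[15] N. Shlezinger, E. Abakasanga, R. Dabora, and Y. C. Eldar, "The capacity of memoryless channels with sampled cyclostationary Gaussian noise," *IEEE Trans. Commun.*, 2020; arXiv:1902.09005.

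[16] V. Chonev, J. Ouaknine, and J. Worrell, "On the Skolem problem for continuous linear dynamical systems," in *Proc. ICALP*, 2016.

[17] M. B. Pour-El and J. I. Richards, *Computability in Analysis and Physics*. Cambridge University Press, 2017.

[18] K.-I Ko, *Complexity Theory of Real Functions*. Birkhäuser, 1991.

[19] A. Ya. Khinchin, *Continued Fractions*. University of Chicago Press, 1964.

[20] L. van den Dries, "A generalization of the Tarski–Seidenberg theorem, and some nondefinability results," *Bull. Amer. Math. Soc.*, vol. 15, no. 2, pp. 189–193, 1986.

[21] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Math. J.*, vol. 84, no. 2, pp. 497–540, 1996.
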